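# The Limits of Device Selection and Re-Weighting in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server can try to save rounds by choosing which devices participate and how their updates are weighted. We determine the largest worst-case saving that these choices allow. Suppose that the local losses are $L$-smooth with $B$-dissimilar gradients, the initial loss gap is $\Delta$, and $K$ of $N\ge B^2$ devices take part in each round. We construct one problem on which every sequence of selections and real aggregation weights needs $\Omega((1+B^2/K)L\Delta/\varepsilon^2)$ rounds to reach gradient norm $\varepsilon$. The weights may be negative or arbitrarily large, and the whole sequence may be planned with full knowledge of all losses. Uniform sampling with equal weights matches the bound. The gradient-alignment weights of FOLB do not: for every even $K$ up to order $B^2/\log B$, they diverge on a two-dimensional problem in the same class.

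**Index Terms:** Federated learning, device selection, lower bounds, real-rooted polynomials.

## I. Introduction

Federated learning trains a model on data that remain at edge devices. The server reaches only a few devices in each round, and their updates can differ widely in usefulness. This suggests favoring the useful ones.

Nguyen et al. [1] develop this idea on top of FedProx [2]. Their FedNu method samples devices according to the inner products between local and global gradients, and reverses updates whose inner product is negative. Their FOLB method samples uniformly and uses estimated inner products as signed weights. With the proximal parameter tuned, their Theorem 1 guarantees an $\varepsilon$-stationary point in $O(B^2L\Delta/\varepsilon^2)$ rounds. They conclude by asking what can be gained from coupling selections across rounds.

We answer this question in the worst case. We give the server complete knowledge of the problem and let it optimize all selections and weights jointly. The guarantee of [1] can then be improved by a factor of order $\min\{K,B^2\}$ and no more. Uniform sampling already achieves that improvement.

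### A. Outline and Summary of Contributions

- We prove a lower bound that holds on a single instance for all selections and all real weights, with proximal or gradient updates (Section III).
- We match it with uniform sampling, and deduce that planning cannot substitute for storing past gradients (Section IV).
- We show that FOLB can diverge under the assumptions of [1], for every choice of proximal parameter above $L$ (Section V).

### B. Related work

Selection rules such as [1], [3] come with upper bounds. The FedAvg lower bound of [4] assumes positive step sizes and non-adaptive convex weights.

The closest lower bounds concern stochastic gradient descent (SGD). Drori and Shamir [5] prove that its $\varepsilon^{-4}$ rate is tight, even for a class of adaptive steps. Their hard function is built from the step rule, and the method cannot choose its samples. Cha, Lee and Yun [6] allow arbitrary permutations of the data, with a constant positive step, on strongly convex and Polyak–Łojasiewicz problems. Recent convex lower bounds admit negative steps [7], [8], but bound the worst case of a given schedule. Here the instance is fixed first. The samples and a separate real weight for each sample are optimized afterwards.

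For unrestricted finite-sum methods, the complexity is $\Theta(N+\sqrt N L\Delta/\varepsilon^2)$ component gradients [9], [10]. Our bound is larger by a factor $\sqrt N$ when $B^2=N$, so it cannot follow from a general oracle lower bound.

We borrow the chain of successively activated coordinates from Carmon et al. [11], and the smooth test that later coordinates are inactive from Arjevani et al. [12]. The log-concavity of real-rooted polynomials is classical (Laguerre's inequality). Our upper bound is the standard descent argument of [13], with the proximal error included.

## II. Preliminaries and Modeling Assumptions

### A. System and Learning Model

Device $k$ holds a twice continuously differentiable loss $F_k$ on a finite-dimensional Euclidean space. The global loss is $f=\frac1N\sum_kF_k$. Starting from $w^0$, the server seeks a point with $\|\nabla f(w)\|\le\varepsilon$.

### B. ML Model Assumptions

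The class $\mathcal F(L,B,\Delta)$ consists of the instances satisfying the following conditions.

**Assumption 1 (smoothness).** Each $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2 (dissimilarity).** $\|\nabla F_k(w)\|\le B\|\nabla f(w)\|$ for all $k$ and $w$.

**Assumption 3 (initial gap).** $f(w^0)-\inf f\le\Delta$.

The Hessian assumption of [1] then holds with $\sigma=L$. Devices will solve their local problems exactly, which meets the inexactness assumption of [1] for every $\gamma$.

### C. Selection and Aggregation Schedules

Fix a proximal parameter $\mu>L$. Given $w$, device $k$ computes the minimizer $w_k^+$ of $F_k(u)+\frac\mu2\|u-w\|^2$. Its scaled update $D_k(w)=\mu(w-w_k^+)$ is the unique solution of

$$D=\nabla F_k(w-D/\mu).\tag{1}$$

We also allow $\mu=\infty$, which gives $D_k=\nabla F_k$.

**Definition 1 (schedule).** A schedule is any sequence of device sets $S_t$ with $|S_t|\le K$ and weights $\alpha_k^t\in\mathbb R$. Its iterates are

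$$w^{t+1}=w^t-\sum_{k\in S_t}\alpha_k^tD_k(w^t).\tag{2}$$

Every run of FedProx, FedNu or either version of FOLB is a schedule. Information used only to choose devices and weights, including the exact global gradient, is free in this model.

**Technical approach:** We force the iterates through a sequence of gates. To pass a gate, most coordinates of an auxiliary array must be near a target. Each row of the array belongs to one type of device. While that type is absent, its row evolves by a polynomial whose roots are the reciprocals of the total weights of the rounds. These roots are real regardless of the signs and sizes of the weights. We show that such a polynomial can return the row to its target only if the model has barely advanced. Hence most device types must participate between any two consecutive gates.

## III. A Lower Bound for All Schedules

### A. Why One Round Is Not Enough

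The analysis of [1] treats each round separately, but planning can do far better than the best single round. Let

$$f(x,y)=-x+\tfrac12\|y\|^2,\qquad F_k=f+\langle\xi_k,y\rangle,\qquad \xi_k=b(e_k-\mathbf 1/N).$$

Take $\mu=\infty$ and $K\le N/2$. From $y=0$, one round of total weight $a$ lowers $f$ by at most $a-a^2b^2/(4K)\le K/b^2$.

Now use one device twice, with weight $2$ each time. Then $y$ moves from $0$ to $-2\xi_k$ and back to $0$, while $f$ falls by $4$, however large $b$ is. A lower bound must exclude every such cancellation, over any number of rounds.

### B. Main Result

Below, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. Proofs are in the appendix.

**Theorem 1.** *Let $1\le K\le N$, $B\ge1$, $\mu\in(L,\infty]$ and $L\Delta/\varepsilon^2\ge C\min\{B,\sqrt N\}$. There is an instance in $\mathcal F(L,B,\Delta)$ such that, for every schedule and every*

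$$R\le c\left(1+\frac{\min\{B^2,N\}}K\right)\frac{L\Delta}{\varepsilon^2},$$

*all points $w\in\operatorname{span}\{w^0,\dots,w^R\}$ satisfy $\|\nabla f(w)\|>\varepsilon$.*

The statement is deterministic, so it applies to every realization of a randomized rule. It also covers averaged and extrapolated outputs. The dimension is $O(L\Delta/\varepsilon^2+\min\{B^2,N\}^2)$.

The following lemma is what removes all restrictions on the weights.

**Lemma 1.** *Let $P(\nu)=\prod_{t=1}^n(1-a_t\nu)$ with $a_t\in\mathbb R$. Let $J\ge8(n+1)$, $\nu_i=1+i/J$ for $1\le i\le J$, and $\delta=2^{-16}$. If $\big|\log|P(\nu_i)|\big|\le\delta$ for at least $J/2$ indices $i$, then*

$$\sum_ta_t^2\le\frac1{64}\qquad\text{and}\qquad\sum_ta_t\le\delta.$$

In the example above, $P(\nu)=(1-2\nu)^2$ equals $1$ at the only curvature present, $\nu=1$. Lemma 1 shows that long steps cannot cancel across a whole range of curvatures.

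## IV. Optimality of Uniform Sampling

**Theorem 2.** *Let $\mu\in[5BL,\infty]$ and $0<\beta\le1/(2L(1+B^2/K))$. In each round, draw $K$ devices independently and uniformly, and give each draw weight $\beta/K$. On every instance in $\mathcal F(L,B,\Delta)$,*

$$\frac1R\sum_{t<R}\mathbb E\|\nabla f(w^t)\|^2\le\frac{3\Delta}{\beta R}.$$

Suppose that $N\ge B^2$, $\mu\ge5BL$ and $L\Delta/\varepsilon^2\ge CB$. By Theorems 1 and 2, the worst-case number of rounds used by the best schedule for each instance is

$$\Theta\left(\Big(1+\frac{B^2}K\Big)\frac{L\Delta}{\varepsilon^2}\right).$$

**Comparison to FedProx:** Plain averaging corresponds to $\beta=1/\mu$. With $\mu=5L(B+B^2/K)$, Theorem 2 shows that unmodified FedProx attains this rate whenever $K\le B$.

**Comparison to methods with memory:** Take $K=1$, $\mu=\infty$ and $B^2=N$. SGD with the best order and the best real step sizes in hindsight needs $\Omega(NL\Delta/\varepsilon^2)$ component gradients, as many as full gradient descent. SPIDER stores a gradient estimate and needs $O(N+\sqrt NL\Delta/\varepsilon^2)$ on any sum of $L$-smooth components [9]. Memory therefore gains a factor of order $B$ that planning cannot recover.

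## V. Divergence of Alignment Weights

The version of FOLB in [1, Section IV-C], which is used in the experiments there, draws a multiset $S_t$ of $K$ independent uniform devices. It sets

$$\alpha_k^t=\frac1\mu\,\frac{\langle\nabla F_k(w^t),\hat g\rangle}{\sum_{l\in S_t}|\langle\nabla F_l(w^t),\hat g\rangle|},\qquad\hat g=\frac1K\sum_{l\in S_t}\nabla F_l(w^t).\tag{3}$$

**Theorem 3.** *Let $K\ge2$ be even with $K\log K\le cB^2$, let $N$ be a multiple of $8K$, and let $L\Delta/\varepsilon^2\ge CB$. There is a two-dimensional instance in $\mathcal F(L,B,\Delta)$ with the following property. For every finite $\mu>L$, with probability at least $1/2$, rule (3) gives $\|\nabla f(w^t)\|>\varepsilon$ for all $t$ and $f(w^t)\to\infty$.*

**Implications of Theorem 3.** Up to a logarithm, the failure extends over the whole range $K\le B^2$ in which sampling governs the rate. The expected loss on this instance rises in the first round for every $\mu>L$. Proposition 2 of [1] predicts a decrease for $\gamma=0$ and large $\mu$, so it cannot hold as stated. Theorem 1 of [1] is unaffected.

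## VI. Conclusion

With many devices, no selection or re-weighting scheme improves the worst-case rate of uniform sampling by more than a constant, even when it is planned over the entire run.

The lower bound concerns updates of the form (2), with a common $\mu$ on which the instance depends. It does not cover servers that reuse old updates or vary the local solver, and it leaves room for gains on particular datasets. We have not determined the exact rate when $N<B^2$ or $\mu<5BL$.

## Appendix

Throughout, $s$ is a fixed $C^\infty$ function with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$ and $0\le s'\le2$.

### A. Proof of Lemma 1

Call $\nu_i$ good if $\big|\log|P(\nu_i)|\big|\le\delta$. Away from the roots,

$$(\log|P|)''(\nu)=-\sum_tb_t(\nu)^2,\qquad b_t(\nu)=\frac{a_t}{1-a_t\nu}.$$

Removing the roots splits $[1,2]$ into at most $n+1$ intervals. Suppose one of them, $I$, contains $m\ge3$ good points. The first, a middle one and the last are separated by gaps $h_1,h_2\ge\lfloor(m-1)/2\rfloor/J\ge m/(4J)$. The second divided difference of $\log|P|$ at these points has absolute value at most $2\delta/(h_1h_2)$. By the mean value theorem for divided differences, some $\nu^*\in I$ satisfies

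$$\sum_tb_t(\nu^*)^2\le64\delta J^2/m^2.\tag{4}$$

Suppose $P$ has a root in $[1,2]$. Then each interval has a root $1/a_t$ as an endpoint, and $|b_t(\nu^*)|\ge1/|I|$ for that $t$. So (4) gives $m\le J|I|/32$. The total number of good points is then at most $2(n+1)+J/32<J/2$, a contradiction.

Hence $I=[1,2]$ and $m\ge J/2$, so $\sum_tb_t(\nu^*)^2\le2^{-8}$. Since $a_t=b_t/(1+\nu^*b_t)$ at $\nu^*$, we have $|a_t|\le2|b_t|$. This proves the first claim.

All factors of $P$ are now positive on $[1,2]$. At a good point, $-\delta\le\log P(\nu_i)\le-\nu_i\sum_ta_t$, which proves the second claim. ∎

### B. Proof of Theorem 1

We work in normalized units, where $\rho$ plays the role of $1/\mu$, and rescale at the end.

**• Construction.** Set

$$\eta=10^{-8},\qquad h(u)=\frac{u^2}{1+u^2},\qquad A=\frac8{h(\eta)},\qquad\rho_0=\frac1{12\sqrt A}<\frac18.$$

Let $0\le\rho\le\rho_0$. Take integers $T\ge2$ and $M\le N$, with either $M=1$ or $M\ge16A$, and put $J=8M$.

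The variable is $w=(x,y)\in\mathbb R^T\times\mathbb R^{M\times J}$, and $w^0=0$. We write $\operatorname{av}$ for the average over the $MJ$ entries of an array. The second factor carries the inner product $\langle y,y'\rangle=\operatorname{av}(y_{mi}y'_{mi})$, and all norms and gradients refer to it. For example, the gradient of $\operatorname{av}h(y_{mi})$ has entries $h'(y_{mi})$.

Let $\nu_i=1+i/J$, and let $\Lambda$ multiply column $i$ by $\lambda_i=\nu_i/(1-\rho\nu_i)\in[1,3]$. Then $\lambda_i/(1+\rho\lambda_i)=\nu_i$. Put $\ell_j=5$ for $j<T$ and $\ell_T=5+3\sqrt M$. With the convention $x_0=5$, define

$$
\begin{aligned}
v_j(u)&=s(|u|)\,(1-s(u-\ell_j)),\\
\Phi_0(w)&=-\sum_{j=1}^T\int_0^{x_j}v_j(u)\,du+\tfrac12\langle y,\Lambda y\rangle,\\
E_j(w)&=A\operatorname{av}h(y_{mi})+\sum_{l\ge j}s(|x_l|)^2,\\
G_j(w)&=x_j\,s(x_{j-1}-4)\,s(2-4E_j(w)),\qquad G=\sum_{j=1}^TG_j.
\end{aligned}
$$

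The function $G_j$ is supported in the closed *gate*

$$\mathcal G_j=\{x_{j-1}\ge4,\ E_j\le1/2\}.$$

In $\mathcal G_j$ we have $|x_l|<1$ for all $l\ge j$. Thus the gates are pairwise disjoint and $|G|\le1$. By Markov's inequality,

$$\text{at any point of a gate, at most }MJ/16\text{ entries have }|y_{mi}|>\eta.\tag{5}$$

We have $\|\nabla E_j\|^2\le A^2+16E_j$, and $\nabla^2E_j$ is diagonal with bounded entries. Also $|h'(u)|\le2|u|$. Hence there is an absolute constant $C_1\ge1$ such that

$$\|\nabla G\|\le C_1,\qquad\|\nabla^2G\|\le C_1,\qquad|(\nabla_yG)_{mi}|\le C_1|y_{mi}|.\tag{6}$$

Put $\kappa=1/(8C_1\sqrt A)$ and $\Phi=\Phi_0-\kappa G$. The functions $\Phi$ and $\Phi+\kappa G_j$ are $4$-smooth, and $|\partial_{x_j}\Phi|\le2$.

Divide the devices into $M$ types, with $n_m\ge N/(2M)$ devices of type $m$. For a device $k$ of type $m(k)$, let $\xi_k$ have zero $x$-part and entries

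$$(\xi_k)_{mi}=\nu_i\Big(1-\frac N{n_m}\mathbf 1\{m=m(k)\}\Big).$$

Then $\sum_k\xi_k=0$ and $\|\xi_k\|^2\le20M$. If $M=1$, then $\xi_k=0$. Define

$$\bar F_k(w)=\Phi(w+\rho\xi_k)+\langle\xi_k,w\rangle-\tfrac{\rho^2}2\langle\xi_k,\Lambda\xi_k\rangle,$$

whose average is

$$f(w)=\Phi_0(w)-\frac\kappa N\sum_kG(w+\rho\xi_k).$$

Finally, we switch off the differences between devices beyond the end of the chain:

$$F_k=f+\psi\cdot(\bar F_k-f),\qquad\psi=s(2-x_T/r),\qquad r=\sqrt{M+\|y\|^2}.$$

The average of the $F_k$ is again $f$.

**• Verifying the assumptions.**

**Lemma 2.** *There is an absolute constant $C_2\ge1$ such that:*

*(a) $\|\nabla f(w)\|\ge\kappa$ whenever $x_T\le\ell_T$ or $\|y\|\ge1$.*

*(b) Each $F_k$ is $C_2$-smooth and $\|\nabla F_k\|\le C_2\sqrt M\|\nabla f\|$. If $M=1$, then $F_k=f$.*

*(c) $f(0)-\inf f\le6T+3\sqrt M+1$.*

*Proof.* (a) By (6), $\|\nabla f-\nabla\Phi_0\|\le1/(8\sqrt A)$. This settles the case $\|\nabla\Phi_0\|\ge1/(4\sqrt A)$, which includes $\|y\|\ge1$.

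In the remaining case, let $j$ be the least index such that $x_l\le\ell_l$ for all $l\ge j$. Then $x_{j-1}\ge5$, and

$$\|y\|^2+\sum_{l\ge j}s(|x_l|)^2\le\|\nabla\Phi_0\|^2<\frac1{16A}.$$

Outside row $m(k)$ we have $h(y_{mi}+\rho\nu_i)\le2y_{mi}^2+8\rho^2$, and inside it $h\le1$. Therefore

$$E_j(w+\rho\xi_k)<\tfrac18+8A\rho^2+A/M\le\tfrac14,$$

where the last two terms are absent if $M=1$. Thus $\partial_{x_j}G(w+\rho\xi_k)=1$ for every $k$, and $\partial_{x_j}f=-v_j(x_j)-\kappa\le-\kappa$.

(b) The difference $H_k=\bar F_k-f$ equals

$$\langle(I+\rho\Lambda)\xi_k,y\rangle-\kappa G(w+\rho\xi_k)+\frac\kappa N\sum_lG(w+\rho\xi_l).$$

It vanishes if $M=1$. In general, $|H_k|\le10\sqrt M\,r$, $\|\nabla H_k\|\le10\sqrt M$ and $\|\nabla^2H_k\|\le1$.

The derivatives of $\psi$ vanish unless $r\le x_T\le2r$, and there $\|\nabla\psi\|=O(1/r)$ and $\|\nabla^2\psi\|=O(1/r^2)$. Since $r\ge\sqrt M$, the product rule gives

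$$\|\nabla(\psi H_k)\|=O(\sqrt M),\qquad\|\nabla^2(\psi H_k)\|=O(1).$$

This proves smoothness. If $x_T>2r$, then $\nabla F_k=\nabla f$. Otherwise either $\|y\|\ge1$ or $x_T\le2\sqrt{M+1}\le\ell_T$, and (a) gives the dissimilarity bound.

(c) We have $f(0)=0$ and $f\ge-\sum_j(\ell_j+1)-\kappa$. ∎

**• Computing the updates.** From now on assume also that $\rho C_2<1$, and fix any schedule. Let $z^t=(\hat x^t,\hat y^t)$ be the unique solution of

$$z^t=w^t-\rho\nabla\Phi(z^t).$$

Then $|\hat x_j^t-x_j^t|\le2\rho\le1/4$ for every $j$.

Suppose $x_T^t=0$. Near $z^t-\rho\xi_k$ we have $\psi=1$, so $\nabla F_k(z^t-\rho\xi_k)=\nabla\Phi(z^t)+\xi_k$. Hence $D=\nabla\Phi(z^t)+\xi_k$ solves (1). Writing $a_t=\sum_{k\in S_t}\alpha_k^t$, we obtain

$$w^{t+1}=w^t-a_t\nabla\Phi(z^t)-\sum_{k\in S_t}\alpha_k^t\xi_k.\tag{7}$$

This is the purpose of the shift $\rho\xi_k$: all devices evaluate $\nabla\Phi$ at the same point.

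**• The gates are visited in order.** Let $t_j$ be the first $t$ with $z^t\in\mathcal G_j$, or $\infty$ if there is none.

The $x_j$-derivative of $\Phi+\kappa G_j$ vanishes on $\{x_j=0\}$. Indeed, $v_j(0)=0$, earlier gates depend on $x_j$ only through $s(|x_j|)^2$, $G_{j+1}$ vanishes nearby, and later gates do not involve $x_j$. So if $x_j^t=0$ and $z^t\notin\mathcal G_j$, then

$$|\partial_{x_j}\Phi(z^t)|\le4|\hat x_j^t|=4\rho\,|\partial_{x_j}\Phi(z^t)|,$$

which forces this derivative to be zero.

By induction, $x_T^t=0$ and (7) holds for all $t\le t_T$. In the same way, $x_j^t=0$ for $t\le\min\{t_j,t_T\}$. Our goal is a lower bound on $t_T$, so we may assume it is finite. Since $z^t\in\mathcal G_{j+1}$ requires $x_j^t>0$, downward induction on $j$ gives $t_1<\dots<t_T$.

**• Each gate requires more than half of the types.**

**Lemma 3.** *If $M>1$, then $t_{j+1}-t_j>M/(2K)$ for $1\le j<T$.*

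*Proof.* Suppose otherwise. Let $q=t_{j+1}$, and let $p$ be the last round before $q$ for which $z^p$ lies in some gate. Then $p\ge t_j$. That gate has index at most $j$, so $|\hat x_j^p|<1$.

Rounds $p,\dots,q-1$ use at most $M/2$ types. Call an entry $(m,i)$ bad if $|\hat y^p_{mi}|>\eta$ or $|\hat y^q_{mi}|>\eta$. By (5), there are at most $MJ/8$ bad entries. Some unused type $m$ therefore has at most $J/4$ bad entries in its row.

Fix an entry $(m,i)$ of this row that is not bad, and put $u_t=1+y^t_{mi}$. Every participating device has $(\xi_k)_{mi}=\nu_i$. For $p<t<q$, the point $z^t$ lies in no gate, so $(\nabla_y\Phi(z^t))_{mi}=\lambda_i\hat y^t_{mi}=\nu_iy^t_{mi}$. Thus (7) becomes

$$u_{t+1}=(1-a_t\nu_i)\,u_t\qquad(p<t<q).$$

For $t\in\{p,q\}$, (6) gives $|(\nabla_y\Phi(z^t))_{mi}|\le4\eta$, and hence $|y^t_{mi}|\le2\eta$. Consequently

$$|u_q-1|\le2\eta,\qquad|u_{p+1}-(1-a_p\nu_i)|\le4\eta(1+|a_p|).$$

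Discard also the indices with $|1-a_p\nu_i|<(1+|a_p|)/100$. There are none if $|a_p|\le1/4$. Otherwise the corresponding $\nu_i$ lie in an interval of length at most $1/10$, so there are at most $J/10+1\le J/4$ of them.

At least $J/2$ indices remain. For each of them, $P(\nu)=\prod_{t=p}^{q-1}(1-a_t\nu)$ satisfies $P(\nu_i)(1+\theta_i)=u_q$ with $|\theta_i|\le400\eta$. Hence $|\log P(\nu_i)|\le804\eta\le\delta$. Since $J=8M\ge8(q-p+1)$, Lemma 1 yields

$$\sum_{t=p}^{q-1}a_t^2\le\frac1{64},\qquad\sum_{t=p}^{q-1}a_t\le\delta.\tag{8}$$

It remains to show that these weights cannot carry $x_j$ to the next gate. Round $p$ changes $x_j$ by at most $2|a_p|\le1/4$, so $x_j^{p+1}<3/2$. For $p<t<q$,

$$x_j^{t+1}=x_j^t+a_t\tilde v(x_j^t),$$

where $\tilde v(u)$ is the solution of $\tilde v=v_j(u+\rho\tilde v)$. The function $\tilde v$ takes values in $[0,1]$ and is $4$-Lipschitz.

If $\tilde v(x_j^{p+1})=0$, the coordinate does not move. Otherwise note that, whenever $\tilde v(u)>0$ and $\theta\in[0,1]$,

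$$\left|\frac{\tilde v(u+\theta a_t\tilde v(u))}{\tilde v(u)}-1\right|\le4\theta|a_t|\le\frac12.$$

So the coordinate stays in one interval on which $\tilde v>0$. Let $\tau$ be a primitive of $1/\tilde v$ there. Then

$$\tau(x_j^{t+1})-\tau(x_j^t)=a_t\int_0^1\frac{\tilde v(x_j^t)}{\tilde v(x_j^t+\theta a_t\tilde v(x_j^t))}\,d\theta\le a_t+4a_t^2.$$

By (8), these increments sum to at most $\delta+\frac18+\frac1{16}<\frac14$. Since $\tau'\ge1$, in both cases $x_j^q<7/4$. Thus $\hat x_j^q<2$, which contradicts $z^q\in\mathcal G_{j+1}$. ∎

It follows that

$$t_T\ge(T-1)\max\{1,M/(2K)\}.\tag{9}$$

For $R\le t_T$, every point in the span of $w^0,\dots,w^R$ has $x_T=0$. Its gradient norm is at least $\kappa$ by Lemma 2(a).

**• Rescaling.** Put $L_1=\max\{C_2,1/\rho_0\}$, $\rho=L/(L_1\mu)<1/L_1$ and $\varsigma=2\varepsilon L_1/(\kappa L)$. Use the losses

$$w\mapsto(L\varsigma^2/L_1)\,F_k(w/\varsigma).$$

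They are $L$-smooth, and normalized gradient norm $\kappa$ becomes $2\varepsilon$. Under $w\mapsto w/\varsigma$, their schedules with parameter $\mu$ become normalized schedules with parameter $1/\rho$.

Take $M=\lfloor\min\{B^2/C_2^2,N\}\rfloor$ if this is at least $16A$, and $M=1$ otherwise. In both cases Assumption 2 holds and $M=\Theta(\min\{B^2,N\})$.

Let $\Delta'=\kappa^2L\Delta/(4L_1\varepsilon^2)$ and $T=\lfloor\Delta'/12\rfloor$. For $C$ large enough, $T\ge2$ and $6T+3\sqrt M+1\le\Delta'$, which gives Assumption 3. Substituting these values in (9) proves the theorem. ∎

### C. Proof of Theorem 2

Write $g=\nabla f(w^t)$ and $D_k=D_k(w^t)$. By (1), $\|D_k-\nabla F_k(w^t)\|\le(L/\mu)\|D_k\|$. Since $L/\mu\le1/(5B)$,

$$\|D_k\|\le\tfrac54B\|g\|,\qquad\|D_k-\nabla F_k(w^t)\|\le\tfrac14\|g\|.$$

Let $\hat D$ be the average of the $K$ sampled updates. Conditionally on $w^t$,

$$\langle g,\mathbb E\hat D\rangle\ge\tfrac34\|g\|^2,\qquad\mathbb E\|\hat D\|^2\le\tfrac{25}{16}(1+B^2/K)\|g\|^2.$$

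Smoothness and the bound on $\beta$ give

$$\mathbb Ef(w^{t+1})\le f(w^t)-\beta\big(\tfrac34-\tfrac{25}{64}\big)\|g\|^2\le f(w^t)-\tfrac\beta3\|g\|^2.$$

Taking total expectations and summing over $t<R$ completes the proof. ∎

### D. Proof of Theorem 3

**• Construction.** Here $w=(x,y)\in\mathbb R^2$. Fix a smooth even function $\phi\ge0$ with $\phi'>0$ on $(0,\infty)$ and $\phi(x)=|x|$ for $|x|\ge2$. Let

$$f(x,y)=\phi(x)-s(2-|x|)(2+\cos y).$$

Its critical points are exactly $o_n=(0,n\pi)$, $n\in\mathbb Z$. It is periodic in $y$ and has unit gradient for $|x|\ge2$. So $\|\nabla f\|$ is bounded below by a positive constant outside the discs of radius $1/2$ around the $o_n$.

Let $\Pi(w)=o_n+s(2\|w-o_n\|-1)(w-o_n)$ on the unit disc around $o_n$, and $\Pi(w)=w$ elsewhere. This map has bounded first and second derivatives, and it is constant on each disc of radius $1/2$.

Put $p=\frac12+\frac1{8K}$. Assign $\zeta_k=1-p$ to $pN$ devices and $\zeta_k=-p$ to the others. For $b\ge24$, let $u$ be a unit vector with first coordinate $24/b$, and set

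$$F_k=f+b\,\zeta_k\langle u,\Pi(w)\rangle.$$

These losses average to $f$. For an absolute constant $C_3\ge25$, they are $C_3b$-smooth and $C_3b$-dissimilar. Take $b=B/C_3$. By choosing $c$ small, we can make $b^2/(K\log K)$ exceed any given absolute constant.

We use the rescaled losses $2\varepsilon\varsigma F_k(w/\varsigma)$ with $\varsigma=2\varepsilon B/L$, starting from $\varsigma\cdot(4,0)$. They are $L$-smooth, and the initial gap is at most $28B\varepsilon^2/L\le\Delta$. In normalized units, $1/\mu$ becomes $\rho=L/(\mu B)<1/B$.

On $\{x\ge2\}$ we have $f=x$, and the local gradients are the constants $g_k=e_1+b\zeta_ku$. Their first coordinates are at most $25$ in absolute value, and $25\rho\le1$. Hence (1) gives $D_k=g_k$ whenever $x\ge3$.

**• The drift.** Consider a round that starts with $x\ge3$. Let $X\sim\operatorname{Bin}(K,p)$ count the draws with $\zeta_k>0$, and put $m=X/K-p$. Then $|m|\ge1/(8K)$, and

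$$\langle g_k,\hat g\rangle=(1+24m)+\zeta_kQ,\qquad Q=24+b^2m.$$

For $b^2\ge4800K$, the number $Q$ has the sign of $m$ and $|Q|\ge b^2|m|/2\ge300$. Since $|\zeta_k|\ge7/16$, each inner product has the sign of $m\zeta_k$ and absolute value at least $|Q|/4$.

Let $\omega_k$ be the weights in (3) without the factor $1/\mu$, so that $\sum_k|\omega_k|=1$. Their sum $a$ satisfies

$$0\le a=\frac{K\|\hat g\|^2}{\sum_k|\langle g_k,\hat g\rangle|}\le\frac{4(25+|m||Q|)}{|Q|}\le4|m|+\frac{200}{b^2|m|}.$$

The round changes $x$ by $-\rho U$, where $U=\sum_k\omega_k(1+24\zeta_k)$ and $|U|\le25$. Using $\zeta_k=\frac12\operatorname{sign}\zeta_k-\frac1{8K}$, we get

$$U\le12\operatorname{sign}m+a.\tag{10}$$

We have $\mathbb E|m|\le1/(2\sqrt K)$. Every value of $X$ has probability $O(1/\sqrt K)$, and $|m|=|X-K/2-1/8|/K$. Summing the harmonic series gives $\mathbb E|m|^{-1}=O(\sqrt K\log K)$. Hence $\mathbb Ea\le3/\sqrt K$ when $c$ is small.

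Let $\pi_K=\binom K{K/2}2^{-K}\ge1/\sqrt{2K}$. At success probability $1/2$, the event $\{X\le K/2\}$ has probability $(1+\pi_K)/2$. At success probability $\theta\in[1/2,p]$, the derivative of this probability has absolute value

$$K\binom{K-1}{K/2}\theta^{K/2}(1-\theta)^{K/2-1}\le2K\pi_K.$$

Thus $\Pr(m<0)\ge\frac12+\frac{\pi_K}4$, and $\mathbb E\operatorname{sign}m\le-\pi_K/2$. By (10), $\mathbb EU\le-1/\sqrt K$.

**• Escape.** Until $x$ first drops below $3$, it follows the random walk $4-\rho\sum_tU_t$, where the $U_t$ are independent copies of $U$. For $\lambda=1/(313\sqrt K)$, Hoeffding's lemma gives

$$\mathbb Ee^{\lambda U}\le\exp\big(-\lambda/\sqrt K+50^2\lambda^2/8\big)\le1.$$

By the maximal inequality for nonnegative supermartingales, the walk ever drops below $3$ with probability at most $e^{-\lambda/\rho}\le e^{-B/(313\sqrt K)}$. This is at most $1/2$ when $c$ is small.

On the complementary event, the rescaled gradient has norm $2\varepsilon$ at every iterate. By the strong law of large numbers, $x\to\infty$ almost surely on that event, and so $f(w^t)\to\infty$. ∎
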